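# A Cubic Growth Limit for Concurrent Learning Model Predictive Control with Pseudospectral Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the dynamics may grow in the state before the Radau pseudospectral implementation of concurrent learning model predictive control breaks down. The cost is quadratic, the inputs are bounded, the predicted states are unconstrained, and each nonlinear program is solved to global optimality. The critical growth exponent is three. For every larger exponent, a globally stabilizable planar plant is constructed for which, as nodes are added, the computed optimal cost tends to zero and the ultimate bound of the closed loop tends to infinity. One such plant is a polynomial of degree four in the state. The exponent cannot be lowered for input-affine plants with stabilizable linearizations and identifying data. Below three, the computed cost converges wherever the true cost is finite, and the ultimate bound is small when the number of nodes and the learning weight are large. At three, the same holds below a cost level whose order is shown to be sharp.

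## 1 Introduction

Model predictive control (MPC) of a continuous-time plant requires an optimal control problem to be replaced by a finite-dimensional nonlinear program (NLP). In the architecture of Anubi [2], the input and the model parameter are optimized together, and a concurrent learning term penalizes disagreement with recorded data. The infinite horizon is mapped to a bounded interval and discretized at Legendre–Gauss–Radau (LGR) points, following [5, 6]. Theorem 3 of [2] asserts that the closed loop is ultimately bounded, with a bound that can be reduced at will by adding nodes. No growth condition on the dynamics is imposed. The proof relies on convergence of the optimal costs, taken from the finite-horizon analysis in [18].

Other convergence results do not settle when this is justified. Hager, Hou and Rao [8] show that the Radau NLP has a *local* minimizer near a smooth, coercive solution. The results for feedback linearizable systems in [7, 12] assume convergence of the discrete solutions or add bounds on them.

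Several failures of collocation are also known. They arise from singular arcs or algebraic constraints [15], from free mesh points in bang-bang problems [3], and from floating-point arithmetic on mapped grids [4]. Two works are closest to the mechanism studied here. Humphries [11] shows that, for locally Lipschitz equations, spurious solutions of numerical integrators can persist as the step size vanishes, but must become unbounded. Harzer, De Schutter and Diehl [10] exhibit spurious local minima that exploit the integration error on a fixed mesh, and list refinement among the remedies.

Since the cost penalizes large states, one might expect the optimizer to reject unbounded spurious solutions on fine grids. In this paper, it is shown that this depends on the exponent $d$ with which the dynamics grow in the state. To hold a state of size $\Lambda$ at a few nodes, out of $N$, the dynamics need $\Lambda^{d-1}$ to be of order $N$. The quadrature charges about $\Lambda^2/N$ for such a spike, and this vanishes when $d>3$. The following results confirm this scaling for global minimizers and for all three time maps of [2].

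- For every $d>3$, there is a plant for which a spike on three nodes removes the predicted state at vanishing cost. From every nonzero initial state, the closed loop eventually stays outside any prescribed ball once $N$ is large (Theorem 2). Thus Theorem 3 of [2] does not hold as stated.
- For $d<3$, and input-affine plants with stabilizable linearizations and identifying data, the optimal costs converge. A small ultimate bound is recovered for large $N$ and a large learning weight (Theorem 1). Neither bounded discrete states nor smooth optimal trajectories are assumed.
- For $d=3$, with growth coefficient $\beta$, Theorem 1 holds below a cost level of order $1/\beta$. The example shows that this level can be improved by at most a constant factor.

The remaining sections are arranged as follows. Notation is fixed in Section 2. The plant and the learning term are described in Section 3, and the control scheme in Section 4. The pseudospectral implementation is analyzed in Section 5. The example is constructed in Section 6, which can be read independently of Section 5.1. Section 7 concludes.

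## 2 Notation

Vectors are columns, $|x|$ is the Euclidean norm, and $|x|_Q^2=x^TQx$. The polynomials of degree at most $N$, scalar or vector valued, form the space $\mathcal P_N$. The Legendre polynomials are $P_k$, with $P_k(1)=1$. The letter $C$ denotes positive constants independent of $N$, and $a\asymp b$ means $a/C\le b\le Ca$. Statements about $N\to\infty$ apply equally along subsequences.

## 3 Concurrent Learning

The plant is
$$\dot x=f(x,u,\theta),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\tag{1}$$
with an unknown parameter $\theta\in\Theta$. Given a recorded trajectory $(x_H,u_H)$, a candidate $\vartheta\in\Theta$ is scored by
$$\epsilon(\vartheta)=\int_0^T|\dot x_H-f(x_H,u_H,\vartheta)|^2dt .$$
In [2], this is approximated by fitting polynomials to the record and applying quadrature. The approximation is denoted by $\epsilon_N$, with constant factors absorbed in the learning weight. The following assumptions are used.

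- **(A1)** $f$ is $C^2$, and $f(0,0,\vartheta)=0$ for all $\vartheta\in\Theta$.
- **(A2)** $\mathcal U$ is a compact convex neighborhood of $0$.
- **(A3)** Solutions exist for all $t\ge0$, for every initial state, parameter and measurable $\mathcal U$-valued input.
- **(A4)** $f$ is affine in $u$, $\Theta$ is compact, and the linearization at the origin is stabilizable for each $\vartheta\in\Theta$.
- **(A5)** The functions $\epsilon_N\ge0$ are continuous and converge uniformly on $\Theta$ to $\epsilon$, which vanishes only at $\theta$.

The first three correspond to those of [2]. The example of Section 6 satisfies all five.

**Definition 1 (Growth).** The plant has growth exponent $d\ge1$, with coefficient $\beta>0$, if for some $L$
$$|f(x,u,\vartheta)|\le L(|x|+|u|)+\beta|x|^d\quad\text{on }\mathbb R^n\times\mathcal U\times\Theta.\tag{2}$$

## 4 Concurrent Learning Model Predictive Control Scheme

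Let $Q,R\succ0$, and let $\gamma>0$ be the learning weight. Set
$$I(x,u)=\int_0^\infty\big(|x|_Q^2+|u|_R^2\big)dt .$$
Let $V(x_0,\vartheta)$ be the infimum of $I$ over admissible pairs starting at $x_0$ with parameter $\vartheta$. The scheme minimizes over the input and the parameter, so its optimal cost is
$$J^*(x_0)=\inf_{\vartheta\in\Theta}\big(V(x_0,\vartheta)+\gamma\epsilon(\vartheta)\big).$$

A local controller will be needed. Given $\vartheta$, let $(A,B)$ be the linearization, choose $K$ with $A_K=A+BK$ Hurwitz, and let $H\succ0$ solve $HA_K+A_K^TH=-\mathrm{Id}$. By (A1) and (A2), there is $\delta>0$ such that
$$Ky\in\mathcal U,\qquad |f(y,Ky,\vartheta')-A_Ky|\le\frac{|y|}{4\|H\|}\tag{3}$$
whenever $|y|\le2\delta$ and $\vartheta'\in\Theta$ is close to $\vartheta$. In particular, $V(y,\vartheta)\le C|y|^2$ near the origin.

**Lemma 1.** *Suppose that (A1)–(A4) hold and $d\le3$. Every pair of finite cost has $x(t)\to0$ and $\dot x\in L^2$. Moreover, $\log(1+|x_0|^2)\le CV(x_0,\vartheta)$, and $V(\cdot,\vartheta)$ is upper semicontinuous.*

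*Proof.* By (2),
$$\Big|\frac d{dt}\log(1+|x|^2)\Big|\le C(|x|^2+|u|^2).$$
Thus $|x(t)|$ has a limit, which is zero because $x\in L^2$. Integration gives the stated inequality. Since $x$ is bounded, (2) gives $\dot x\in L^2$. For semicontinuity, apply a nearly optimal input for $x_0$ from a nearby initial state until the state is small, and then switch to $u=Kx$. ∎

## 5 Pseudospectral Implementation

The horizon is parameterized by $t=\phi(\nu)$, $-1\le\nu<1$, where $\phi$ is one of
$$\phi_a=\frac{1+\nu}{1-\nu},\qquad \phi_b=\log\frac2{1-\nu},\qquad \phi_c=2\phi_b .$$
The derivative $S=\phi'$ is $2/(1-\nu)^2$ for $\phi_a$. It is $\kappa/(1-\nu)$, with $\kappa\in\{1,2\}$, for the logarithmic maps. In all cases $S\ge1/2$.

The LGR nodes $-1=\tau_1<\dots<\tau_N$ are the zeros of $\Pi=P_N+P_{N-1}$, and $\tau_{N+1}=1$. (One sentence of [2] describes the interior nodes by $P_N'$ instead. The standard nodes, which match the weights given there, are used here.) Put
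$$p_i=P_{N-1}(\tau_i),\qquad w_i=\frac{1-\tau_i}{N^2p_i^2},\qquad W_i=w_iS(\tau_i),\qquad t_i=\phi(\tau_i).$$
For nodal values, or functions evaluated at the nodes, let $\|G\|_N^2=\sum_{i=1}^NW_i|G_i|^2$. A predicted state $\bar x\in\mathcal P_N$ has nodal values and velocities
$$X_i=\bar x(\tau_i),\qquad F_i=\bar x'(\tau_i)/S(\tau_i).$$
With $I_N=\sum_{i=1}^N W_i(|X_i|_Q^2+|U_i|_R^2)$, the NLP of [2] is
$$\begin{aligned}
\bar J_N^*(x_0)=\min\ & I_N+\gamma\epsilon_N(\vartheta)\\
\text{subject to }\ &X_1=x_0,\quad \vartheta\in\Theta,\\
&F_i=f(X_i,U_i,\vartheta),\quad U_i\in\mathcal U,\quad 1\le i\le N.
\end{aligned}\tag{4}$$
Its sublevel sets are compact, so a minimizer exists whenever it is feasible. The infimum of $I_N$ for a fixed parameter is denoted by $V_N(x_0,\vartheta)$.

The input profile $u_N$ of [2] is defined by taking $u_N\circ\phi$ to be the element of $\mathcal P_N$ that equals $U_i$ at $\tau_i$ and vanishes at $1$.

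**Definition 2 (Closed loop).** Fix a sampling time $T_s>0$. At each sampling instant, any global minimizer of (4) is selected at the measured state. Its profile $u_N$, projected onto $\mathcal U$ to make it admissible, drives the plant (1) for $T_s$ time units.

The following classical facts are used [16, 19]. The rule $\sum w_ig(\tau_i)$ is exact on $\mathcal P_{2N-2}$ and converges for Riemann integrable $g$. It overestimates the integral of a polynomial of degree $2N-1$ with negative leading coefficient, as is seen by subtracting a multiple of $\Pi^2/(1+\nu)$. The estimates for Christoffel functions and Jacobi zeros give
$$w_i\asymp\tau_{i+1}-\tau_i\asymp\frac{\min(i,N+1-i)}{N^2},\qquad 1\le i\le N.\tag{5}$$
Consequently $w_i\ge\sqrt{1-\tau_i^2}/(CN)$, and
$$W_i\asymp W_{i+1}\asymp t_{i+1}-t_i,\qquad i<N.\tag{6}$$
Also,
$$(1-\nu)\Pi'=N(P_{N-1}-P_N),\qquad (1-\nu^2)^{3/4}|P_k'|\le C\sqrt k .\tag{7}$$
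Since $\int_{-1}^\nu P_k=-(1-\nu^2)P_k'/(k(k+1))$, it follows for $N\ge2$ that
$$\Big|\int_{-1}^\nu\Pi\Big|\le CN^{-3/2}(1-\nu^2)^{1/4}.\tag{8}$$

**Lemma 2.** *The input profile satisfies $\int_0^\infty|u_N|_R^2dt\le\sum W_i|U_i|_R^2$.*

*Proof.* Write $u_N\circ\phi=(1-\nu)r$ with $r\in\mathcal P_{N-1}$. Then $S|u_N\circ\phi|_R^2$ is $2|r|_R^2$ or $\kappa(1-\nu)|r|_R^2$. In either case, the quadrature is at least the integral. ∎

### 5.1 Stability Considerations for at Most Cubic Growth

The main tool is a discrete version of Agmon's inequality [1], uniform over the whole mapped grid.

**Lemma 3.** *There are absolute constants $C,C_0$ such that, for all $\bar x\in\mathcal P_N$ and $i,k\le N$,*
$$|X_i-X_k|\le C|t_i-t_k|^{1/2}\|F\|_N,\tag{9}$$
$$\max_{k\le i\le N}|X_i|^2\le4|X_k|^2+C_0\|F\|_N\Big(\sum_{i=k}^NW_i|X_i|^2\Big)^{1/2}.\tag{10}$$

*Proof.* Let $a$ be the coefficient of $P_N$ in the Legendre expansion of $\bar x$. Then
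$$2a=\int_{-1}^1\bar x'P_{N-1}=\sum W_ip_iF_i.\tag{11}$$
For the logarithmic maps, $\|p\|_N^2=\kappa/N$. For $\phi_a$,
$$\|p\|_N^2=\frac2{N^2}\sum\frac1{1-\tau_i}=\frac{2\Pi'(1)}{N^2\Pi(1)}=1 .$$

For the logarithmic maps, the quadrature inequality gives $\int|\bar x'|^2/S\le\|F\|_N^2$, and (9) follows by Cauchy–Schwarz.

For $\phi_a$, write $(1-\nu)\bar x'=r-Na\Pi$ with $r\in\mathcal P_{N-1}$. Exactness gives $\int|r|^2=2\|F\|_N^2$. Hence $r/(1-\nu)$ contributes at most $|t_i-t_k|^{1/2}\|F\|_N$ to $|X_i-X_k|$. Integration by parts and (8) give
$$N\Big|\int_{-1}^{\tau_i}\frac{\Pi}{1-\nu}\,d\nu\Big|\le\frac{C(1+\tau_i)^{1/4}}{N^{1/2}(1-\tau_i)^{3/4}}\le CW_i^{1/2}.$$
By (11), $|a|\le\|F\|_N/2$. By (6), $W_i+W_k\le C|t_i-t_k|$ for $i\ne k$. This proves (9).

Let $\hat x$ be the piecewise linear interpolant of the points $(t_i,X_i)$. By (9), it is Hölder continuous of order $1/2$ with constant $D=C\|F\|_N$. Suppose that its maximum norm $M$ on $[t_k,t_N]$ exceeds $2|X_k|$. Then $|\hat x|\ge M/2$ on a subinterval of length $M^2/(4D^2)$ ending at the maximum point. Therefore
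$$\frac{M^4}{16D^2}\le\int_{t_k}^{t_N}|\hat x|^2dt\le C\sum_{i=k}^NW_i|X_i|^2,$$
which gives (10). ∎

The next estimate resembles the energy identities for Runge–Kutta methods [9]. The LGR rule produces a term of unfavorable sign, which must be shown to be small.

**Lemma 4.** *For fixed $H\succ0$, large $N$ and all $\bar x\in\mathcal P_N$,*
$$-2\sum W_iX_i^THF_i\le|X_1|_H^2+CN^{-1/3}\big(\|X\|_N^2+\|F\|_N^2\big).$$

*Proof.* The polynomial $\bar x^TH\bar x'-|a|_H^2P_NP_N'$ belongs to $\mathcal P_{2N-2}$. Also $\int P_NP_N'=0$, whereas
$$\sum w_i(P_NP_N')(\tau_i)=-\int P_{N-1}P_N'=-2.$$
Thus
$$2\sum W_iX_i^THF_i=|\bar x(1)|_H^2-|X_1|_H^2-4|a|_H^2 .$$
It suffices to show that $|a|\le CN^{-1/6}(\|X\|_N+\|F\|_N)$. For the logarithmic maps, this follows from (11).

For $\phi_a$, let $\Delta_k=P_{k-1}-P_k$, so that $\Delta_N(\tau_i)=2p_i$. The Christoffel–Darboux formula reads
$$\frac{\Delta_k}{1-\nu}=\frac1k\sum_{j<k}(2j+1)P_j.$$
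With exactness, it gives $\|\Delta_N-\Delta_k\|_N^2=8(N-k)/N$ for $1\le k\le N$. Put $l=\lceil N^{2/3}\rceil$ and
$$y=\frac1{2l}\sum_{k=N-1-l}^{N-2}\Delta_k=\frac{P_{N-2-l}-P_{N-2}}{2l},\qquad z=\frac{1+\nu}2\,y .$$
Then $\|p-y\|_N\le C\sqrt{l/N}$ and $\|y-z\|_N^2=\frac12\int y^2\le l^{-2}$. By exactness and (7),
$$\|z'/S\|_N^2=\tfrac12\int(1-\nu)^2z'^2\le CN/l^2 .$$
Since $z\in\mathcal P_{N-1}$ vanishes at $\pm1$, exactness and integration by parts give
$$\sum W_iz(\tau_i)F_i=-\sum w_iz'(\tau_i)X_i.\tag{12}$$
By (11) and (12), $2|a|\le\|p-z\|_N\|F\|_N+\|z'/S\|_N\|X\|_N$. Both coefficients are $O(N^{-1/6})$. ∎

For nodal values, write $G\rightharpoonup g$ if $\sum w_i\psi(\tau_i)G_i\to\int_{-1}^1\psi\,(g\circ\phi)\,d\nu$ for every $\psi\in C[-1,1]$.

**Lemma 5.** *(a) If $\|G\|_N$ is bounded, then $G\rightharpoonup g$ along a subsequence, and $\int_0^\infty|g|_H^2dt\le\liminf\sum W_i|G_i|_H^2$ for each $H\succ0$.*

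*(b) If $|X_1|$, $\|X\|_N$ and $\|F\|_N$ are bounded, then along a subsequence $\hat x$ converges locally uniformly to a locally absolutely continuous $x$, with $X\rightharpoonup x$ and $F\rightharpoonup\dot x$.*

*Proof.* (a) Since $S\ge1/2$, the measures $\sum w_iG_i\delta_{\tau_i}$ are bounded. By Cauchy–Schwarz, a weak limit is a bounded functional on $L^2(-1,1)$, so it has a density. For vector-valued $\psi\in C_c[0,\infty)$, pass to the limit in
$$\sum W_i|G_i|_H^2\ge\sum W_i\big(2G_i^TH\psi(t_i)-|\psi(t_i)|_H^2\big),$$
and take the supremum over $\psi$.

(b) Local uniform convergence follows from (9) and the Arzelà–Ascoli theorem. By (a), it may be assumed that $X\rightharpoonup x$ and $F\rightharpoonup g$. Let $z=(1+\nu)(1-\nu)^2\psi$ for a fixed polynomial $\psi$. Then (12) holds for large $N$, and $Sz$ is continuous. Hence
$$\int Sz\,(g\circ\phi)=-\int z'\,(x\circ\phi).$$
Approximating $\psi$ in $C^1$ extends this to all $z\in C_c^\infty(-1,1)$. Thus $\dot x=g$. ∎

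Define the critical cost level
$$c_*=\begin{cases}\infty,&d<3,\\ \lambda_{\min}(Q)/(C_0\beta),&d=3.\end{cases}\tag{13}$$
The next lemma gives the two inequalities required of a consistent approximation [17].

**Lemma 6.** *Suppose that (A1)–(A4) hold, $d\le3$, $\xi_N\to x_0$ and $\vartheta_N\to\vartheta$.*

*(a) Consider feasible points of (4) with initial states $\xi_N$, parameters $\vartheta_N$, and $I_N\le c<c_*$. Along a subsequence, there is an admissible pair $(x,u)$ for $(x_0,\vartheta)$ with $I(x,u)\le\liminf I_N$. If also $I_N\to I(x,u)$, then $u_N\to u$ in $L^2(0,\infty)$.*

*(b) $\limsup V_N(\xi_N,\vartheta_N)\le V(x_0,\vartheta)$.*

*Proof.* (a) Let $M=\max_{i\le N}|X_i|$. By (2), $\|F\|_N\le C+\beta M^{d-1}\|X\|_N$. Inserting this in (10) gives
$$M^2\le C+\frac{C_0\beta c}{\lambda_{\min}(Q)}M^{d-1}.$$
By (13), $M$ is bounded, and therefore so is $\|F\|_N$.

Apply Lemma 5, with $U\rightharpoonup u$. Convexity gives $u(t)\in\mathcal U$ almost everywhere. Since $f$ is affine in the input and $\hat x\to x$ locally uniformly, $\dot x=f(x,u,\vartheta)$. Lemma 5(a), applied to $X$ and $U$, gives the cost inequality.

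If the total costs converge to $I(x,u)$, the state and input parts must converge separately. Lemma 2 then gives $\limsup\int|u_N|_R^2\le\int|u|_R^2$. For a fixed polynomial $\psi$ and large $N$,
$$\int\psi\,(u_N\circ\phi)=\sum w_i\psi(\tau_i)U_i.$$
Thus $u_N$ converges to $u$ weakly in $L^2$, and the norm inequality makes the convergence strong.

(b) Fix an admissible pair $(x,u)$ of finite cost, and take $K,H,\delta$ as in (3). Let $\eta>0$ be small. By Lemma 1 and approximation of $u$ in $L^2$, there are $T_1$ and a continuous input $\tilde u:[0,T_1]\to\mathcal U$ with the following properties. Its trajectory $\tilde x$ from $x_0$ costs at most $I(x,u)+\eta$ on $[0,T_1]$, and
$$|\tilde x(T_1)|\le\eta,\qquad\int_0^{T_1}|\dot{\tilde x}|^2\le1+\int_0^\infty|\dot x|^2 .$$
Let $\zeta_1,\zeta_2$ be smooth compactly supported functions with values in $[0,1]$. Take $\zeta_1=1$ near the range of $\tilde x$. Take $\zeta_2=1$ for $|y|\le\delta$ and $\zeta_2=0$ for $|y|\ge2\delta$. Define
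$$r_N(t,y)=\begin{cases}\zeta_1(y)\big(f(y,\tilde u(t),\vartheta_N)-A_Ky\big),&t\le T_1,\\ \zeta_2(y)\big(f(y,Ky,\vartheta_N)-A_Ky\big),&t>T_1.\end{cases}$$

For $0\le s\le1$, consider the square system for $\bar x\in\mathcal P_N$ given by
$$X_1=s\xi_N,\qquad F_i=A_KX_i+s\,r_N(t_i,X_i),\quad1\le i\le N.$$
By (3), for large $N$ every solution satisfies
$$-2X_i^THF_i\ge\tfrac12|X_i|^2-C_\eta\mathbf 1_{t_i\le T_1},\qquad |F_i|\le C|X_i|+C_\eta\mathbf 1_{t_i\le T_1}.\tag{14}$$
Lemma 4 therefore bounds $\|X\|_N$ and $\|F\|_N$, uniformly in $s$ and large $N$. At $s=0$, the system is linear and homogeneous with a bounded solution set, so it is nonsingular. By homotopy invariance of the Brouwer degree, a solution exists at $s=1$.

By Lemma 5 and uniqueness for the limiting differential equation, these solutions converge uniformly to $\tilde x$ on $[0,T_1]$. Using (14) and Lemma 4 again,
$$\tfrac12\sum_{t_i>T_1}W_i|X_i|^2\le|\xi_N|_H^2+2\sum_{t_i\le T_1}W_iX_i^THF_i+o(1)\longrightarrow|\tilde x(T_1)|_H^2\le C\eta^2 .$$
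It follows that $\limsup\|F\|_N$ is bounded independently of $\eta$. Applying (10) at the first node beyond $T_1$ gives
$$\limsup_N\max_{t_i>T_1}|X_i|^2\le C\eta,$$
with $C$ independent of $\eta$.

Hence, for small $\eta$ and large $N$, the cutoffs equal one at every node where they are used. Setting $U_i=\tilde u(t_i)$ for $t_i\le T_1$ and $U_i=KX_i$ afterwards gives feasible points with
$$\limsup I_N\le I(x,u)+\eta+C\eta^2.$$
Let $\eta\to0$ and take the infimum over $(x,u)$. ∎

**Theorem 1.** *Suppose that (A1)–(A5) hold and that the growth exponent satisfies $d\le3$.*

*(a) For fixed $\gamma>0$, if $J^*(x_0)<c_*$, then $\bar J_N^*(x_0)\to J^*(x_0)$.*

*(b) For $0<c<c_*$ and $\varepsilon>0$, there are $N_0,\gamma_0$ with the following property. If $N\ge N_0$, $\gamma\ge\gamma_0$ and $V(x(0),\theta)\le c$, then (4) is feasible at all sampling instants, and every closed-loop trajectory is bounded and satisfies $\limsup_{t\to\infty}|x(t)|\le\varepsilon$.*

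*Proof.* (a) Lemma 6(b) and (A5) give $\limsup\bar J_N^*\le J^*<c_*$. Lemma 6(a) then applies to the minimizers, along any subsequence on which their parameters converge. It gives $J^*\le\liminf\bar J_N^*$.

(b) Write $V=V(\cdot,\theta)$. First, each set $\{V\le c'\}$ with $c'<c_*$ is compact. It is bounded by Lemma 1. If $y_k\to y$ and $V(y_k)\le c'$, Lemma 6(b) gives $N_k\to\infty$ with $V_{N_k}(y_k,\theta)\le c'+1/k$. Then Lemma 6(a) gives $V(y)\le c'$.

Next, fix $\eta>0$. It is claimed that, for large $N$ and $\gamma$, the NLP is feasible whenever $V(x(0))\le c$, and the plant then satisfies
$$V(x(t))\le V(x(0))-\int_0^t|x|_Q^2+\eta,\qquad0\le t\le T_s.\tag{15}$$
Otherwise, there is a violating sequence with $N\to\infty$, $\gamma_N\to\infty$ and initial states $\xi_N\to x_0$, where $V(x_0)\le c$. Feasibility holds eventually by Lemma 6(b). The minimizing parameters satisfy
$$\epsilon_N(\vartheta_N)\le\epsilon_N(\theta)+V_N(\xi_N,\theta)/\gamma_N\to0,$$
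so $\vartheta_N\to\theta$ by (A5).

The minimizers have $I_N=V_N(\xi_N,\vartheta_N)$. By Lemma 6, along a subsequence their profiles converge in $L^2$ to an optimal input for $(x_0,\theta)$. So do the projections onto $\mathcal U$. By Gronwall's inequality, the plant trajectories converge uniformly on $[0,T_s]$ to the optimal trajectory, which satisfies (15) with $\eta=0$. Now $V$ is upper semicontinuous, and $V(x_0)\le\liminf V(\xi_N)$ by the first paragraph. This is a contradiction.

Finally, fix $0<v\le c/2$. The set $\{V\ge v\}$ stays away from the origin, and $f$ is locally bounded. Hence there is $\omega>0$ such that $\int_0^{T_s}|x|_Q^2\ge\omega$ for every admissible trajectory starting in this set.

Take $\eta=\min(v,\omega/2)$. By (15), a sampled value of $V$ in $[v,c]$ decreases by at least $\omega/2$, and one below $v$ is followed by one below $2v$. Thus the sampled states remain in $\{V\le c\}$, and eventually $V(x(t))\le3v$ at all times. For small $v$, Lemma 1 gives the conclusion. ∎

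## 6 Example

Let $\lambda=0.99$, and consider the positive definite quartic form
$$h(x)=\tfrac14\big(x_1^4-2\lambda x_1^2x_2^2+x_2^4\big),\qquad \nabla^\perp h=(-\partial_2h,\partial_1h).$$
Fix $d\ge3$ and $b>0$. Let $\mu(x)=b(1+|x|^2)^{(d-3)/2}$ or, if $d$ is an integer, $\mu(x)=bx_2^{d-3}$. The plant is
$$\dot x=(\theta+u_3)x+\begin{bmatrix}u_1\\u_2\end{bmatrix}+u_4\,\mu(x)\nabla^\perp h(x),\tag{16}$$
with $\mathcal U=[-2,2]^4$, $\Theta=[\frac12,\frac32]$, true parameter $\theta=1$, and identity weights $Q,R$. Its growth exponent is $d$, with $\beta=Cb$. The choice $\mu=x_2$ gives a polynomial of degree four in the state.

The input $u_4$ only moves the state along level curves of $h$. The function $\rho=h^{1/4}$ is Lipschitz, homogeneous of degree one and comparable to $|x|$. Thus, for any parameter $\vartheta\in\Theta$ and an absolute constant $k_0$,
$$|\dot\rho-(\vartheta+u_3)\rho|\le k_0|u|\quad\text{almost everywhere.}\tag{17}$$
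This gives (A3). Assumptions (A1), (A2) and (A4) are immediate.

The record is $x_H=(t,0)$, $u_H=(1-t,0,0,0)$ on $[0,1]$. It is persistently exciting in the sense of [2], and the polynomial fits used there reproduce it exactly. Hence, for $N\ge2$,
$$\epsilon_N(\vartheta)=\epsilon(\vartheta)=(\vartheta-1)^2/3,$$
and (A5) holds.

It will be shown that the NLP can use $u_4$ to cancel the predicted state, although this input has no effect on $\dot\rho$ in the plant.

### 6.1 Impulses at Three Adjacent Nodes

Let $\ell_j\in\mathcal P_{N-1}$ be the Lagrange basis for $\tau_1,\dots,\tau_N$. The discrete response to a unit impulse at node $j$ is
$$g_j(\nu)=\frac1{w_j}\int_{-1}^\nu\ell_j,\qquad g_j(-1)=0,\quad g_j(1)=1.$$
For integer $k$, put $\sigma_k=\int_0^k\frac{\sin\pi s}{\pi s}\,ds$.

**Lemma 7.** *Suppose that $j=j(N)$ and $\tau_j\to\nu_0\in(-1,1)$. Then the values $g_j(\tau_i)$ are uniformly bounded, and*
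$$g_j(\tau_{j+k})\to\tfrac12+\sigma_k\ \text{ for each fixed }k,\qquad \sum_{i=1}^NW_i\big(g_j(\tau_i)-\mathbf 1_{i>j}\big)^2\le\frac CN .$$
*The constants depend on $\nu_0$.*

*Proof.* By (5), $w_j\asymp1/N$ and $|p_j|\le CN^{-1/2}$. By (7),
$$g_j'(\nu)=\frac{Np_j}2\,\frac{\Pi(\nu)}{\nu-\tau_j}.$$
Integrate by parts over $[-1,\nu]$ if $\nu<\tau_j$, and over $[\nu,1]$ if $\nu>\tau_j$. Using (8),
$$|g_j(\nu)-\mathbf 1_{\nu>\tau_j}|\le\frac{C(1-\nu)^{1/4}}{N|\nu-\tau_j|}.\tag{18}$$

Let $\mathcal K_N$ be the reproducing kernel of $\mathcal P_{N-1}$ in $L^2(-1,1)$. Exactness gives $\ell_j=w_j\mathcal K_N(\cdot,\tau_j)$ and $w_j=1/\mathcal K_N(\tau_j,\tau_j)$. The sine kernel limit [13, Theorem 1.1] states that
$$\frac{\mathcal K_N\big(\tau+s/\mathcal K_N(\tau,\tau),\,\tau\big)}{\mathcal K_N(\tau,\tau)}\to\frac{\sin\pi s}{\pi s},$$
uniformly for bounded real $s$ and for $\tau$ in compact subsets of $(-1,1)$. Thus $\ell_j(\tau_j+w_js)$ has this limit.

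The limit changes sign exactly at the nonzero integers, and the rescaled nodes are separated by (5). Therefore $(\tau_{j+k}-\tau_j)/w_j\to k$. By (18), $|g_j(\tau_j-w_js_0)|\le C/s_0$ for $s_0>0$. Integrating the limit from $-s_0$ to $k$, and then letting $s_0\to\infty$, gives the stated value. Together with (18), this also proves boundedness.

By (18), the nodes in a fixed small neighborhood of $\nu_0$ contribute at most $CN^{-1}(1+\sum_{k\ge1}k^{-2})$ to the sum. For each of the three maps, (5) bounds the remaining contribution by
$$\frac C{N^2}\sum_iw_i(1-\tau_i)^{-3/2}\le\frac C{N^2}\sum_{k=1}^N\frac N{k^2}\le\frac CN .\qquad∎$$

Impulses $z_l$ at the nodes $j+l$, for $l\in\{-1,0,1\}$, produce nodal states through the matrix with entries $g_{j+l}(\tau_{j+k})$. By Lemma 7, this matrix tends to $\bar G$, where $\bar G_{kl}=\frac12+\sigma_{k-l}$. The next lemma finds impulses that cancel a small incoming state $e$. Each is tangent to the level curve of $h$ through the state at its own node.

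**Lemma 8.** *For all $(G,e)$ in a neighborhood of $(\bar G,0)$, there are $z_{-1},z_0,z_1\in\mathbb R^2$ such that, with $y_k=e+\sum_lG_{kl}z_l$,*
$$\sum_lz_l=-e,\qquad\nabla h(y_k)\cdot z_k=0,\quad k=-1,0,1 .$$
*The vectors $z_k,y_k$ are uniformly bounded, and the second component of each $y_k$ is bounded below by a positive constant.*

*Proof.* The sine integral values are $\pi\sigma_1=1.851\ldots$ and $\pi\sigma_2=1.418\ldots$. Hence
$$q=\frac{\sigma_2}{2\sigma_1-\sigma_2}\in\big(0,\tfrac34\big),\qquad \frac{4q}{(1+q)^2}<\frac{48}{49}<\lambda^2.$$
It follows that the equation
$$s^2-\lambda(1+q)s+q=0\tag{19}$$
has a simple positive root $s$. At $(\bar G,0)$, take
$$\bar z_{-1}=(q,\sqrt s),\qquad\bar z_0=(-2q,0),\qquad\bar z_1=(q,-\sqrt s).$$
These sum to zero, and they give
$$\bar y_{-1}=\sigma_2(1,\sqrt s),\qquad\bar y_0=(0,2\sigma_1\sqrt s),\qquad\bar y_1=\sigma_2(-1,\sqrt s).$$
The tangency conditions for $k=\pm1$ reduce to (19). The condition for $k=0$ holds because $\partial_1h(0,x_2)=0$.

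To continue this solution, let $E$ range over the three-dimensional space of $2\times2$ matrices with $E_{11}=0$, and set
$$z_{\pm1}=(\mathrm{Id}+E)\bar z_{\pm1},\qquad z_0=(\mathrm{Id}+E)\bar z_0-e .$$
Then $\sum z_l=-e$. At $(\bar G,0)$, one has $y_k=(\mathrm{Id}+E)\bar y_k$. The derivative of $\nabla h(y_k)\cdot z_k$ at $E=0$, in the direction $E$, is therefore
$$\nabla h_E(\bar y_k)\cdot\bar z_k,\qquad\text{where } h_E(x)=\nabla h(x)\cdot Ex .$$
Because $\lambda^2\ne1$, the forms $h_E$ have the basis
$$x_2^4-\lambda x_1^2x_2^2,\qquad x_1^3x_2,\qquad x_1x_2^3.$$
In this basis, up to nonzero row factors, the Jacobian is
$$\begin{bmatrix}\alpha_1&\alpha_2&\alpha_3\\0&0&1\\\alpha_1&-\alpha_2&-\alpha_3\end{bmatrix},\qquad
\begin{aligned}\alpha_1&=2s\big(2s-\lambda(1+q)\big),\\ \alpha_2&=(3q+1)s^{1/2},\\ \alpha_3&=(q+3)s^{3/2}.\end{aligned}$$
Its determinant is $2\alpha_1\alpha_2$, which is nonzero because the root is simple. The implicit function theorem completes the proof. ∎

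### 6.2 Loss of Convergence and of the Ultimate Bound

**Theorem 2.** *Consider the plant (16) with the record above, any of the three time maps, any $T_s>0$ and any $\gamma>0$.*

*(a) There is an absolute constant $c_1>0$ such that*
$$c_1|x_0|^2\le J^*(x_0)\le V(x_0,\theta)\le\tfrac52|x_0|^2 .$$
*The NLP (4) has a minimizer for every $x_0$ and every $N\ge2$.*

*(b) For each $\eta>0$, there is $C_\eta$, independent of $b$, with the following property. For every bounded set of initial states, all sufficiently large $N$ satisfy*
$$\bar J_N^*(x_0)\le\eta|x_0|^2+C_\eta\,b^{-2/(d-1)}N^{-(d-3)/(d-1)}\tag{20}$$
*on that set, simultaneously for all $\gamma$.*

*(c) If $d>3$, then $\bar J_N^*\to0$ uniformly on bounded sets. For all $r,M>0$, there is $N_0$, independent of $\gamma$, such that every closed-loop trajectory with $N\ge N_0$ and $|x(0)|\ge r$ satisfies*
$$\liminf_{t\to\infty}|x(t)|\ge M.\tag{21}$$

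*(d) If $d=3$, there is an absolute constant $c_2$ such that*
$$\limsup_N\bar J_N^*(x_0)\le\tfrac12J^*(x_0)\quad\text{whenever }J^*(x_0)\ge c_2/b.$$
*For given $r,M$, the closed-loop conclusion of (c) holds for each sufficiently large $b$.*

*Proof.* (a) By (17), $|\frac d{dt}\rho^2|\le C(|x|^2+|u|^2)$, with an absolute constant. Along a pair of finite cost, $\liminf\rho=0$. Integration gives the lower bound.

Define $\chi(x)=(-x_1,-x_2,0,0)$ for $|x|\le1$, and $\chi(x)=(0,0,-1,0)$ otherwise. Then
$$|\chi(x)|\le|x|,\qquad f(x,\chi(x),1)=0,\qquad f(x,2\chi(x),1)=-x .$$
The admissible feedback $2\chi$ gives the upper bound. The constant polynomial $\bar x=x_0$, with $U_i=\chi(x_0)$ and $\vartheta=1$, is feasible in (4).

(b) Choose $\nu_0$ with $\phi(\nu_0)=\eta/5$, and choose $j$ with $\tau_j\to\nu_0$. Let
$$\Lambda=C_1(N/b)^{1/(d-1)},$$
where $C_1$ is fixed below. For large $N$, uniformly for bounded $x_0$, Lemma 8 applies with $G_{kl}=g_{j+l}(\tau_{j+k})$ and $e=x_0/\Lambda$. Define
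$$\bar x=x_0+\Lambda\sum_{l=-1}^1z_l\,g_{j+l}\in\mathcal P_N .$$
Then $\bar x(-1)=x_0$ and $\bar x(1)=0$. At the three selected nodes,
$$X_{j+k}=\Lambda y_k,\qquad F_{j+k}=\Lambda z_k/W_{j+k}.$$
At all other nodes, $F_i=0$.

Take $\vartheta=1$, so that the learning term vanishes. Set $U_i=\chi(X_i)$, except for the fourth component at the three selected nodes. There, Lemma 8 shows that $F_{j+k}$ is parallel to $\mu(X_{j+k})\nabla^\perp h(X_{j+k})$, and that the latter vector has norm at least $b\Lambda^d/C$. Since $W_{j+k}\asymp1/N$, the collocation equation is met by a fourth component of size at most
$$\frac{CN}{b\Lambda^{d-1}}=CC_1^{1-d}.$$
Fix $C_1$, independently of $b$, so that this is at most one. The point is then exactly feasible.

To estimate its cost, replace each $g_{j+l}(\tau_i)$ by $\mathbf 1_{i>j+l}$. The resulting values equal $x_0$ for $i<j$, vanish for $i>j+1$, and are $O(\Lambda)$ at the other two nodes. Lemma 7 therefore gives
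$$\|X\|_N\le|x_0|\Big(\sum_{i<j}W_i\Big)^{1/2}+\frac{C\Lambda}{\sqrt N}.$$
Since $\sum_{i<j}W_i\to\eta/5$, it follows for large $N$ that
$$I_N\le2\|X\|_N^2+C/N\le\eta|x_0|^2+C\Lambda^2/N .$$
This is (20).

(c) Letting $N\to\infty$ and then $\eta\to0$ in (20) gives the first assertion.

Consider one sampling interval starting at $x_0$, and put $\omega=(T_s\bar J_N^*(x_0))^{1/2}$. Projection onto $\mathcal U$ does not increase norms. By Lemma 2, the applied input therefore satisfies $\int_0^{T_s}|u|\le\omega$. By (17),
$$\dot\rho\ge(\tfrac12-|u|)\rho-k_0|u| .\tag{22}$$
Using an integrating factor,
$$\rho(x(T_s))\ge e^{T_s/2-\omega}\big(\rho(x_0)-k_0\omega e^\omega\big),\tag{23}$$
provided that the last factor is nonnegative. Since $|u|\le4$, (22) also gives $\dot\rho\ge-k_1\rho$ whenever $\rho\ge1$, with $k_1=4+4k_0$.

Choose $r_1>0$ such that $|x|\ge r$ implies $\rho\ge r_1$. Choose $r_2\ge\max(1,r_1)$ such that $\rho\ge r_2$ implies $|x|\ge M$. Let $r_3=r_2e^{2k_1T_s}$.

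For large $N$, $\omega$ is uniformly small on the annulus $r_1\le\rho\le r_3$. By (23), each sampling interval that starts in this annulus multiplies $\rho$ by at least $e^{T_s/4}$. Hence some sampled value exceeds $r_3$.

All later sampled values are at least $r_2e^{k_1T_s}$. Indeed, a value above $r_3$ cannot fall below this level in one interval, and a value in the annulus increases. Between samples, it follows that $\rho\ge r_2$. This proves (21).

(d) Take $\eta=c_1/4$ in (20). By (a),
$$\limsup_N\bar J_N^*(x_0)\le\tfrac14J^*(x_0)+C_\eta/b,$$
so $c_2=4C_\eta$ suffices. The proof of (21) needs only that $\omega$ be small on an annulus that does not depend on $b$. By (20), this is achieved by choosing $\eta$ small, then $b$ large, and then $N$ large. ∎

**Remark 1.** For $d=3$, the coefficient of (16) is $\beta=Cb$. Theorem 1(a) gives convergence below one constant multiple of $1/b$, and Theorem 2(d) gives failure above another. The order of the level (13) is therefore sharp.

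**Remark 2.** The closed loop in [2] is written with the parameter estimate in place of the true parameter. Inequality (22) holds for every measurable $\Theta$-valued parameter signal, so Theorem 2 covers that reading too. The projection onto $\mathcal U$ does not cause the escape, since (23) also holds without it. It is used only to prevent a return from outside the annulus.

**Remark 3.** The point constructed in (b) has $\bar x(1)=0$, so a terminal equality constraint does not remove it. By Lemma 7, it also has $\max_i|X_i|\le C_\eta(N/b)^{1/(d-1)}$, after enlarging $C_\eta$. If an artificial bound $|X_i|\le D$ is added to (4), then (20) continues to hold for all sufficiently large $N$ up to $b(D/C_\eta)^{d-1}$.

## 7 Conclusion

Cubic growth is the limit for convergence of the Radau implementation of concurrent learning MPC, when the cost is quadratic, the states are unconstrained and the NLP is solved globally. Under (A1)–(A5), the computed cost converges to every finite optimal cost below this exponent. At the exponent, it converges below a cost level of sharp order. Above it, adding nodes can drive the computed cost to zero and the ultimate bound to infinity, even with exact data.

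The results do not exclude accurate local minimizers for faster growth, and the node thresholds are not explicit. The example uses state-dependent input gains. Whether the critical exponent is larger for plants with a constant input matrix is not settled here.
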